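\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ol}{\overline}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\scalar}[2]{\langle #1 , #2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\I}{I}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[The Bell state phenomenon, one column at a time]
{Random quantum channels: the Bell state phenomenon, one column at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Collins and Nechita found the almost sure limit of the eigenvalues of a Bell
state sent through a Haar random quantum channel and its complex conjugate.
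In their regime the environment has fixed dimension $k$, the output dimension
$n$ tends to infinity, and the input dimension is asymptotic to $tnk$ with
$0<t<1$.

We give a short and self-contained proof of their theorem, for all such $k$
and $t$. It treats the columns of a random projection separately, and the only
integral it requires is the fourth moment of a sum of independent variables.
Weingarten calculus, asymptotic freeness and concentration of measure are not
used.
\end{abstract}

\maketitle

\section{Introduction, earlier proofs \& plan}

Random matrices have supplied quantum information theory with many examples
that are hard to construct by hand. Once such an example is available, one
would like to know how much of random matrix theory it really depends on.

The counterexamples to the additivity of minimal output entropies due to
Hayden \cite{hayden}, Hayden and Winter \cite{hayden-winter} and Hastings
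\cite{hastings} share one feature: a Bell state sent through a channel and its
complex conjugate gives an output with a large eigenvalue. Collins and Nechita
\cite[Theorems 6.3 and 6.5]{CN} determined the whole spectrum of this output
for Haar random channels. Suppose that the environment has fixed dimension
$k$, that the output has dimension $n\to\infty$, and that the input has
dimension asymptotic to $tnk$, with $0<t<1$. Then the non-zero eigenvalues
converge almost surely to $t+(1-t)/k^2$, once, and to $(1-t)/k^2$, with
multiplicity $k^2-1$. This \emph{Bell state phenomenon} was later used in the
violation of additivity by almost one bit \cite{BCN}.

The original proof expands the $p$-th moment of the output, for every $p$, by
graphical Weingarten calculus. It classifies geodesics in the symmetric group
on $2p$ letters, and then works with $4p$ letters to bound the variance. It is
written out for $t=1/k$. Collins, Fukuda and Nechita \cite{CFN} applied the
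same method to general $t$ and to other inputs, after passing to the
complementary channels, whose output has fixed size.

The shortest route known to us starts from this smaller matrix. Its entries
are traces of the form $\Tr(PAPB)$, where $P$ is a random projection and $A,B$
are deterministic. This Gram matrix description appears in Lovitz and Wu
\cite[Eq.~(24)]{LW}; Leung, Lovitz, Nechita and Wu \cite[Theorem IV.1]{LLNW}
combine a similar one with free probability for a different ensemble. The
limit of the traces can be read off from the almost sure asymptotic freeness
of Haar unitaries and constant matrices \cite{voiculescu,hiai-petz}, which
moves the work into that theorem (see \cite{HLS} for an elementary approach to
asymptotic freeness). Alternatively, one can compute the mean of the traces by
the Weingarten formula of degree two, and bound the fluctuations by
concentration on the unitary group, a tool already suggested in \cite{CN}.

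We keep the reduction to $\Tr(PAPB)$ and show that none of these tools is
needed afterwards. By polarization one may take $A=B$. In an eigenbasis of
$A$, the trace is a sum with one term for each column of $P$, and a column of
$P$ is a multiple of a basis vector plus a uniformly oriented vector
orthogonal to it. Each term therefore obeys the law of large numbers on its
own. The triangle inequality in $L^4$ adds up the terms, so the dependence
between columns never has to be examined. The limit, the fluctuation bound and
the almost sure convergence all come from this one step.

The ingredients are classical. The description of a single column is folklore,
and its first half is familiar from proofs of the Johnson--Lindenstrauss lemma
\cite{DG}. Obtaining almost sure convergence from fourth moments is Cantelli's
argument. Our contribution is the resulting proof of the theorem of \cite{CN}.

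Section \ref{sec:background} fixes notation and proves a moment bound for a
random unit vector. Section \ref{sec:column} contains the column expansion.
In Section \ref{sec:conjugate} we state and prove the theorem.

\section{Background on random vectors and quantum channels}
\label{sec:background}

We write $\Tr$ for the trace and $\tr$ for the trace divided by the dimension.
The Euclidean norm of a vector is $|x|$, the operator and Hilbert--Schmidt
norms of a matrix are $\|A\|$ and $\|A\|_{\HS}$, and
$\|X\|_{L^4}=(\E|X|^4)^{1/4}$ for a random variable $X$. Scalar products are
linear in the second variable, and a bar denotes entrywise conjugation in the
standard basis.

\subsection{Random vectors}

The following standard estimate is the only integration we shall perform.

\begin{lemma}\label{lem:sphere}
Let $w$ be uniform on the unit sphere of $\C^m$, and let $H\in\M_m(\C)$ be
Hermitian with $\|H\|\leq1$. Then
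\[
\big\|\scalar{w}{Hw}-\tr H\big\|_{L^4}\leq\sqrt{3/m}.
\]
\end{lemma}

\begin{proof}
We may assume that $H$ is diagonal. The diagonal entries $h_i$ of
$H-(\tr H)\I$ satisfy $\sum h_i=0$ and $\sum h_i^2\leq\Tr H^2\leq m$. Write
$w=g/|g|$, where $g$ is a standard complex Gaussian vector, so that $w$ is
independent of $|g|$. Then
\[
|g|^2\big(\scalar{w}{Hw}-\tr H\big)=\sum_i h_i\big(|g_i|^2-1\big).
\]
The $|g_i|^2$ are independent exponential variables with mean $1$, variance
$1$ and fourth central moment $9$. Taking fourth moments gives
\[
\E|g|^8\cdot\E\big(\scalar{w}{Hw}-\tr H\big)^4
=9\sum_i h_i^4+3\sum_{i\neq j}h_i^2h_j^2\leq 9m^2.
\]
Since $\E|g|^8\geq(\E|g|^2)^4=m^4$, the lemma follows.
\end{proof}

\subsection{Quantum channels}\label{sec:channels}

A \emph{Haar isometry} $V:\C^d\to\C^N$ consists of $d$ fixed columns of a Haar
distributed unitary matrix $U\in\M_N(\C)$. The matrix $P=VV^*$ is then a
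\emph{Haar projection} of rank $d$, that is, $P=UP_0U^*$ for a fixed
orthogonal projection $P_0$ of rank $d$.

When $\C^N=\C^n\otimes\C^k$, the isometry $V$ defines two channels from
$\M_d(\C)$ to $\M_n(\C)$, which are conjugate to each other:
\[
\Phi(X)=\Tr_k(VXV^*),\qquad \ol\Phi(X)=\Tr_k\big(\ol VX\ol V^{\,*}\big).
\]
Here $\Tr_k$ is the partial trace over the environment $\C^k$. The \emph{Bell
state} $E_d$ is the orthogonal projection onto the unit vector
$\Omega_d=d^{-1/2}\sum_{i=1}^d e_i\otimes e_i$. For Hermitian
$S,T\in\M_d(\C)$ one has
\begin{equation}\label{eq:bell}
\scalar{\Omega_d}{(S\otimes\ol T)\Omega_d}
=\frac1d\sum_{i,j}S_{ij}\ol{T_{ij}}=\tr(ST).
\end{equation}

Finally, the two partial traces of a pure bipartite state have the same
non-zero eigenvalues, with multiplicities. Indeed, they are $MM^*$ and
$\ol{M^*M}$, where $M$ is the matrix of coefficients of the state vector.

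\section{Column expansion}\label{sec:column}

Throughout this section, $P=UP_0U^*$ is a Haar projection of rank $d$ in
$\C^N$, with $1\leq d\leq N$, and $\tau=d/N$. We first describe one column of
$P$.

\begin{lemma}\label{lem:column}
Let $d<N$ and let $e$ be a fixed unit vector. Almost surely,
\[
Pe=s\,e+\sqrt{s(1-s)}\;v,
\]
where $s\in(0,1)$ satisfies $\|s-\tau\|_{L^4}\leq\sqrt{3/N}$, and $v$ is
uniform on the unit sphere of $e^\perp$.
\end{lemma}

\begin{proof}
Put $s=\scalar{e}{Pe}=\scalar{U^*e}{P_0U^*e}$. The vector $U^*e$ is uniform on
the unit sphere. Hence $0<s<1$ almost surely, and Lemma \ref{lem:sphere} with
$H=P_0$ gives the bound on $s-\tau$.

The vector $Pe-se$ is orthogonal to $e$ and has squared length
$|Pe|^2-s^2=s(1-s)$. Let $v$ be its direction. If $R$ is a unitary fixing $e$,
then replacing $P$ by $RPR^*$ preserves the law of $P$ and changes $v$ into
$Rv$. So the law of $v$ is invariant under the unitary group of $e^\perp$,
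which means that it is uniform.
\end{proof}

Summing over the columns gives the estimate on which the paper rests. Its main
term is the value of $\varphi(papa)$ for a projection $p$ free from $a$ with
$\varphi(p)=\tau$, see \cite{NS}; we do not use this fact.

\begin{proposition}\label{prop:trace}
For every fixed Hermitian $A\in\M_N(\C)$ with $\|A\|\leq1$,
\[
\big\|\tr(PAPA)-\tau^2\tr(A^2)-\tau(1-\tau)(\tr A)^2\big\|_{L^4}
\leq\frac{7}{\sqrt N}.
\]
\end{proposition}

\begin{proof}
The left side vanishes if $d=N$, so let $d<N$. Fix a unit eigenvector $e$ of
$A$, with eigenvalue $a$, and take $s,v$ from Lemma \ref{lem:column}. Since
$A$ preserves $e^\perp$, there are no cross terms in
\begin{equation}\label{eq:two-terms}
\scalar{Pe}{APe}=s^2a+s(1-s)\scalar{v}{Av}.
\end{equation}
The restriction of $A$ to $e^\perp$ has normalized trace
$\tr A+(\tr A-a)/(N-1)$. Lemma \ref{lem:sphere}, applied in $e^\perp$,
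therefore yields
\[
\big\|\scalar{v}{Av}-\tr A\big\|_{L^4}
\leq\sqrt{\frac3{N-1}}+\frac2{N-1}\leq\frac6{\sqrt N}.
\]
On $[0,1]$, the function $x^2$ is $2$-Lipschitz, and $x(1-x)$ is $1$-Lipschitz
and at most $1/4$. Hence, by \eqref{eq:two-terms},
\begin{multline}\label{eq:one-column}
\big\|\scalar{Pe}{APe}-\tau^2a-\tau(1-\tau)\tr A\big\|_{L^4}\\
\leq3\,\|s-\tau\|_{L^4}+\tfrac14\big\|\scalar{v}{Av}-\tr A\big\|_{L^4}
\leq\frac7{\sqrt N}.
\end{multline}
Now let $f_1,\ldots,f_N$ be an orthonormal eigenbasis of $A$, with eigenvalues
$a_i\in[-1,1]$. Then
\[
\tr(PAPA)=\frac1N\sum_{i=1}^N a_i\scalar{Pf_i}{APf_i}.
\]
We conclude by applying \eqref{eq:one-column} to each $f_i$ and using the
triangle inequality in $L^4$.
\end{proof}

\section{Products of conjugate random channels}\label{sec:conjugate}

Fix an integer $k\geq1$. For each $n\geq k$, let
$V_n:\C^{d_n}\to\C^n\otimes\C^k$ be a Haar isometry, where
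$1\leq d_n\leq nk$, and let $\Phi_n$ be the associated channel. The $V_n$ are
defined on a common probability space, with an arbitrary joint law. We put
$t_n=d_n/(nk)$ and study
\[
Z_n=\big[\Phi_n\otimes\ol\Phi_n\big](E_{d_n})\in\M_{n^2}(\C).
\]

\subsection{The Bell phenomenon}

\begin{theorem}[Collins and Nechita \cite{CN}]\label{thm:main}
Assume that $k$ is fixed and that $t_n\to t\in(0,1]$ as $n\to\infty$. Almost
surely, the $k^2$ largest eigenvalues of $Z_n$ converge to
\begin{itemize}
\item $t+\frac{1-t}{k^2}$, once;
\item $\frac{1-t}{k^2}$, repeated $k^2-1$ times.
\end{itemize}
The other $n^2-k^2$ eigenvalues are zero for every $n$.
\end{theorem}

The limiting numbers are the eigenvalues of the state
\[
\rho_t=tE_k+(1-t)\frac{\I_{k^2}}{k^2}.
\]
We compare it with the state of the two environments. Let
$\psi_n=(V_n\otimes\ol{V_n})\Omega_{d_n}$. Then $Z_n$ is the partial trace of
$\psi_n\psi_n^*$ over the two copies of $\C^k$. Let $W_n\in\M_{k^2}(\C)$ be
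its partial trace over the two copies of $\C^n$. By Section
\ref{sec:channels}, the spectrum of $Z_n$ is that of $W_n$ together with
$n^2-k^2$ zeros.

\begin{lemma}\label{lem:environment}
For every $n\geq k$,
\[
\E\,\|W_n-\rho_{t_n}\|_{\HS}^4\leq\frac{14^4\,k^6}{t_n^4\,n^2}.
\]
\end{lemma}

\begin{proof}
Put $N=nk$ and $P=V_nV_n^*$. For Hermitian $A,B\in\M_k(\C)$, write
$\tilde A=\I_n\otimes A$ and $\tilde B=\I_n\otimes B$. We apply
\eqref{eq:bell} to $V_n^*\tilde AV_n$ and $V_n^*\tilde BV_n$, and then to $A$
and $B$, to obtain
\begin{align*}
\Tr\big[W_n(A\otimes\ol B)\big]
&=\frac1{d_n}\Tr\big(V_n^*\tilde AV_nV_n^*\tilde BV_n\big)
=\frac1{t_n}\tr(P\tilde AP\tilde B),\\
\Tr\big[\rho_{t_n}(A\otimes\ol B)\big]
&=t_n\tr(AB)+(1-t_n)\tr A\,\tr B.
\end{align*}
Both expressions are real symmetric bilinear forms in $(A,B)$. Denote their
difference by $b(A,B)$. Since $A\mapsto\tilde A$ preserves products, norms and
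normalized traces, Proposition \ref{prop:trace} says that
$\|b(A,A)\|_{L^4}\leq7/(t_n\sqrt N)$ when $\|A\|\leq1$. By polarization,
\[
b(A,B)=b\big(\tfrac{A+B}2,\tfrac{A+B}2\big)
      -b\big(\tfrac{A-B}2,\tfrac{A-B}2\big),
\]
and so $\|b(A,B)\|_{L^4}\leq14/(t_n\sqrt N)$ when $\|A\|,\|B\|\leq1$.

Choose a Hilbert--Schmidt orthonormal basis $A_1,\ldots,A_{k^2}$ of $\M_k(\C)$
consisting of Hermitian matrices; in particular $\|A_i\|\leq1$. The $k^4$
matrices $A_i\otimes\ol{A_j}$ form an orthonormal basis of $\M_{k^2}(\C)$.
By the Cauchy--Schwarz inequality,
\[
\E\,\|W_n-\rho_{t_n}\|_{\HS}^4
=\E\Big(\sum_{i,j}b(A_i,A_j)^2\Big)^2
\leq k^4\sum_{i,j}\E\,b(A_i,A_j)^4
\leq\frac{14^4\,k^8}{t_n^4\,N^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
As $t_n\to t>0$, the bounds of Lemma \ref{lem:environment} are summable in
$n$. The series $\sum_n\|W_n-\rho_{t_n}\|_{\HS}^4$ thus has finite
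expectation, so its terms tend to zero almost surely. Since
$\rho_{t_n}\to\rho_t$, we get $W_n\to\rho_t$ almost surely. The ordered
eigenvalues of a Hermitian matrix of size $k^2$ depend continuously on the
matrix, and the theorem follows.
\end{proof}

\subsection{Special cases of Theorem \ref{thm:main} and discussion}

For $0<t<1$, Theorem \ref{thm:main} is \cite[Theorem 6.5]{CN}. The choice
$d_n=n$ and $V_nx=U(x\otimes e_1)$ gives $t=1/k$, and the limits become
\[
\frac1k+\frac1{k^2}-\frac1{k^3}\ \text{ (once)},\qquad
\frac1{k^2}-\frac1{k^3}\ \text{ ($k^2-1$ times)}.
\]
This is \cite[Theorem 6.3]{CN}. Since $0\leq\Tr(Z_n^p)\leq1$ for every integer
$p\geq1$, dominated convergence also gives the limits of the expected moments,
which are the starting point of the original proof.

Equation \eqref{eq:two-terms} shows where the two parts of $\rho_t$ come from.
The component of $Pe$ along $e$ retains the direction of $e$, and it produces
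the term $tE_k$ responsible for the large eigenvalue. The orthogonal component
has a uniform direction, and it produces the maximally mixed term.

The triangle inequality in Proposition \ref{prop:trace} ignores all
cancellation between columns. As a result, our estimates only bound the
variance of $\Tr(Z_n^p)$ by $O(n^{-1})$, whereas the computation in \cite{CN}
gives $O(n^{-2})$ for $d_n=n$. That rate is not part of the theorem, and
working in $L^4$ makes it unnecessary for almost sure convergence.

\end{document}
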